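\documentclass[preprint,10pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\neigh}{\mathcal{N}^{i}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\lf}{\ell_{\mathrm{f}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{Optimal radius of model information for the synthesis of separable terminal costs in bounded-degree linear networks: application to distributed MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we determine how much of the model of a linear network each subsystem must know in order to compute its part of a separable terminal cost for model predictive control (MPC). The graph has bounded degree and is known to all subsystems. The plant has normalized couplings and stage costs, and admits a separable quadratic terminal cost with matrix at most $\beta I$. For every such graph, the optimal radius of model information is, up to constant factors in the radius and in $\beta$, the largest $r$ for which some reversible random walk leaves every ball of radius $r$ at rate $1/\beta^2$. This radius is attained by a non-iterative algorithm that solves semidefinite programs on balls and averages the results. The lower bound holds for every deterministic design rule, even one that returns nonquadratic costs and no feedback law. It follows that the radius is $\mathcal{O}(\beta)$ on planar graphs of any size, and that its worst case over graphs with at most $M$ nodes is $\Theta(\beta\log M)$ for $148\le\beta\le\sqrt M$. A family of graphs allows a size-independent radius for every $\beta$ exactly when it has Yu's property A. For a sufficiently large constant $\beta$, a radius of order $\log M$ can be necessary merely to find stabilizing static decentralized gains.
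\end{abstract}

\begin{keyword}
Distributed synthesis, separable terminal cost, limited model information, lower complexity bounds, distributed model predictive control.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Stability of model predictive control (MPC) is commonly obtained from a terminal cost that decreases under an auxiliary feedback law \cite{RawMay}. In a network system this cost should be a sum of terms, one for each subsystem, so that the online problem keeps the structure of the network. Each subsystem should also be able to compute its own term. A model of the whole plant may not be available anywhere, and replacing one component should not force a redesign of all the others. Necoara and Clipici \cite{NecCli} set this goal for their coordinate descent MPC scheme. As in \cite{JokLaz}, they let individual terms increase provided that the sum decreases, and they arrive at a sparse semidefinite program (SDP). This program still couples all the subsystems, and it is left open how far information has to travel before it is solved.

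Existing methods for this task are of two kinds. Methods of the first kind use the convexity of synthesis with block diagonal Lyapunov matrices \cite{Ger,Fur} and solve a network-wide matrix inequality, by distributed optimization \cite{Conte,Zheng} or one subsystem after another \cite{Wel}. They do not provide a number of communication rounds, independent of the network size, after which the result is a valid certificate. Methods of the second kind are local by construction. They impose small-gain or diagonal dominance conditions \cite{Riv,Soo}, or redesign only the neighbors of a new subsystem \cite{Zei}, and they may fail although a separable terminal cost exists. The price of limited information has also been studied, for closed-loop performance in \cite{LanDel,Far} and for stability certificates in \cite{PenLiu}. Finally, spatial decay results \cite{Shin,Zhou} give nearly optimal controllers of finite range, but that range grows with the required accuracy and the associated costs are not separable. To our knowledge, none of these works determines how much model information is needed to find a separable terminal cost whenever one exists.

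The main contribution of this paper is an answer to this question for every graph $G$ of maximum degree $\Delta$. Assume that $G$ is known, that couplings and stage costs are normalized, and that a separable quadratic terminal cost with matrix at most $\beta I$ exists. Let $r^*_G(\beta)$ be the smallest radius within which the subsystems must know the model in order to compute, deterministically, some terminal cost and feedback law. We prove that
\begin{equation}\label{main}
\rho_G(\beta/26)-1\;\le\; r^*_G(\beta)\;\le\;2\rho_G(5\Delta\beta)+1,
\end{equation}
where $\rho_G(\tau)$ is the smallest $r$ such that no reversible random walk on $G$ leaves all balls of radius $r$ at rate $1/\tau^2$. The upper bound needs no weak coupling condition. It comes from an explicit algorithm, which also approaches the centralized design as the radius increases. For fixed $\Delta$ and $\beta$, it gives plug-and-play design with a radius independent of the network size on planar graphs and on graphs of subexponential growth. The lower bound shows that on some other graphs no distributed SDP solver can do this. For large $\beta$, the obstruction persists when only stabilizing static decentralized gains are requested.

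Several ideas come from other fields. Averaging of local solutions is used for packing, covering and max-min linear programs in \cite{KMW,Flo}, and lower bounds from locally indistinguishable instances go back to \cite{Lin}. Quadratic partitions of unity are the tool of the IMS localization formula \cite{CFKS}, and their existence is a form of Yu's property A \cite{Yu,Tu}. Sako \cite{Sako} showed that property A is equivalent to the localization of operator norms, which concerns testing a given operator. What we add is a way to glue different solutions of the synthesis inequality, and plants which show on each graph that this gluing is optimal.

The paper proceeds as follows. Section \ref{secalg} states the problem and derives the algorithm. Section \ref{seclow} proves the lower bounds. Section \ref{secmpc} applies the results to distributed MPC and evaluates the radius for several classes of networks.

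\section{A local synthesis algorithm for separable terminal costs}\label{secalg}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|x\|_P^2=x^TPx$. Throughout, $G$ is a connected undirected graph with nodes $1,\dots,M$, $M\ge2$, edge set $E$, maximum degree $\Delta$ and distance $d(i,j)$. We set $\ball(i,r)=\{j: d(i,j)\le r\}$ and $\neigh=\ball(i,1)$. A sum over $ij\in E$ counts each edge once.

\subsection{Network systems and design rules}

A \emph{plant} on $G$ consists of dynamics and a stage cost:
\begin{equation}\label{plant}
(x^i)^+=\sum_{j\in\neigh}\left(A^{ij}x^j+B^{ij}u^j\right),\qquad
\ell(x,u)=\sum_{i=1}^M\left(\|x^i\|_{Q^i}^2+\|u^i\|_{R^i}^2\right),
\end{equation}
where $x^i\in\rset^{n_i}$ and $u^i\in\rset^{m_i}$. We abbreviate the dynamics as $x^+=Ax+Bu$. The \emph{model of subsystem $i$} consists of $Q^i$, $R^i$ and $(A^{ij},B^{ij})_{j\in\neigh}$. We assume the normalization
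\begin{equation}\label{normal}
Q^i\succeq I,\qquad R^i\succeq I,\qquad \left\|[A^{ij}\;\;B^{ij}]\right\|\le1\quad\text{for } j\ne i.
\end{equation}
The diagonal blocks and the dimensions are unrestricted. If the couplings are bounded by a constant $K\ge1$ instead of $1$, our upper bounds hold with $K\Delta$ in place of $\Delta$.

We fix a \emph{feedback pattern}, i.e. a set $\mathcal F$ of pairs $(i,j)$ that contains all pairs $(i,i)$, and we require $F^{ij}=0$ for $(i,j)\notin\mathcal F$. The smallest pattern gives the decentralized laws of \cite{NecCli}, and $j\in\neigh$ gives those of \cite{Conte}. The synthesis problem is to find such an $F$ and a matrix $P=\mathrm{diag}(P^1,\dots,P^M)\succ0$ with
\begin{equation}\label{lyap}
\|(A+BF)x\|_P^2+\ell(x,Fx)\le\|x\|_P^2\qquad\forall x.
\end{equation}
Every solution has $P\succeq I$. For $\beta\ge1$, we call a plant \emph{$\beta$-admissible} if it satisfies \eqref{normal} and \eqref{lyap} has a solution with $P\preceq\beta I$.

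A \emph{design rule of radius $r$} determines, for each $j$, the matrix $P^j$ and the blocks $F^{ij}$ that multiply $x^j$. These are arbitrary functions of $G$, $\mathcal F$, $\beta$, $j$ and the models of the subsystems in $\ball(j,r)$. The rule is \emph{valid} if its output satisfies \eqref{lyap} for every $\beta$-admissible plant on $G$. No bound on the returned $P$ is required. We denote by $r_G^*(\beta)$ the smallest radius of a valid rule, omitting $\mathcal F$ because our bounds do not depend on it.

Every deterministic algorithm that stops after $r$ rounds of communication between neighbors is a rule of radius $r$. Conversely, every such rule can be executed in $r$ rounds if message sizes and local computations are unrestricted. Thus $r^*_G(\beta)$ is also the optimal number of rounds.

\subsection{Random walks and partitions of unity}

Consider edge weights $\nu_{ij}=\nu_{ji}\ge0$, not all zero, and put $\pi_i=\sum_j\nu_{ij}$. For an integer $r\geq 0$, let $\lambda_G(r)$ be the largest $\lambda$ for which some choice of weights satisfies
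\begin{equation}\label{dirichlet}
\sum_{ij\in E}\nu_{ij}(g_i-g_j)^2\ge\lambda\sum_{i=1}^M\pi_ig_i^2
\end{equation}
for every $g\in\rset^M$ supported in a ball of radius $r$. Testing with the indicator of a node gives $\lambda\le1$, and the maximum is attained by compactness. The function $\lambda_G$ is nonincreasing and vanishes for $r\ge\diam G$.

Inequality \eqref{dirichlet} says that the reversible walk with transition probabilities $\nu_{ij}/\pi_i$, killed when it leaves the ball, has spectral radius at most $1-\lambda$. This is what we mean by leaving the ball at rate $\lambda$. We define:
\[
\rho_G(\tau)=\min\{r\ge0:\ \lambda_G(r)<1/\tau^2\}.
\]

A \emph{partition of radius $r$ and slope $\delta$} is a finite family of real functions $\varphi_c$ on the nodes, each supported in some ball $\ball(i_c,r)$, such that
\begin{equation}\label{partition}
\sum_c\varphi_c(i)^2=1\quad\forall i,\qquad
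\sum_c\left(\varphi_c(i)-\varphi_c(j)\right)^2\le\delta^2\quad\forall ij\in E.
\end{equation}
The two notions are dual to each other.

\begin{lemma}\label{lemdual}
Let $0<\delta\le1$. If $\lambda_G(r)<\delta^2/2$, then $G$ has a partition of radius $r$ and slope $\delta$. Conversely, if such a partition exists, then $\lambda_G(r)\le\delta^2/2$.
\end{lemma}
\begin{proof}
Put $\lambda=\delta^2/2$. Consider the convex cone in $\rset^E$ generated by the vectors with entries $(g_i-g_j)^2-\lambda(g_i^2+g_j^2)$, where $g$ is supported in a ball of radius $r$. If this cone did not meet the open negative orthant, a separating hyperplane would give weights $\nu\ge0$, $\nu\ne0$, satisfying \eqref{dirichlet}. This is excluded by $\lambda_G(r)<\lambda$.

Hence there are finitely many such functions $g_c$ for which the matrix $\Gamma=\sum_cg_cg_c^T$ satisfies, on every edge:
\[
2\Gamma_{ij}>(1-\lambda)(\Gamma_{ii}+\Gamma_{jj})\ge2(1-\lambda)\sqrt{\Gamma_{ii}\Gamma_{jj}}.
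\]
In particular $\Gamma_{ij}>0$, so all $\Gamma_{ii}$ are positive. The functions $\varphi_c(i)=g_c(i)/\sqrt{\Gamma_{ii}}$ satisfy \eqref{partition}, since $2-2\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}}<2\lambda$. For the converse we add up \eqref{dirichlet} over $g=\varphi_c$ and use $\sum_i\pi_i=2\sum_{ij\in E}\nu_{ij}$. \qed
\end{proof}

\subsection{Local Synthesis and Averaging method}

Fix a partition of radius $r$ and put $C=\ball(i_c,r)$ and $C^+=\ball(i_c,r+1)$. The local data for the index $c$ are:
\begin{align*}
A_c&=(A^{ij})_{i,j\in C}, & B_c&=(B^{ij})_{i\in C,\,j\in C^+},\\
Q_c&=\mathrm{diag}(Q^i)_{i\in C}, & R_c&=\mathrm{diag}(R^i)_{i\in C^+}.
\end{align*}
The unknowns are $P_c=\mathrm{diag}(P_c^i)_{i\in C}$ and $F_c=(F_c^{ij})_{i\in C^+,\,j\in C}$, with pattern $\mathcal F$. The local problem is:
\begin{align}
\min_{P_c,F_c}\ &\sum_{i\in C}\varphi_c(i)^2\tr P_c^i \label{local}\\
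\text{s.t: }\ &(A_c+B_cF_c)^TP_c(A_c+B_cF_c)+Q_c+F_c^TR_cF_c\preceq P_c,\quad 0\preceq P_c\preceq\beta I.\nonumber
\end{align}
The constraints imply $P_c\succeq I$ and $F_c^TF_c\preceq\beta I$, so the minimum is attained whenever the problem is feasible. Ties are broken in a fixed way. The usual substitution $S_c=P_c^{-1}$, $Y_c=F_cS_c$ preserves the pattern and turns \eqref{local} into an SDP, with constraints
\[
\begin{bmatrix}
S_c&*&*&*\\ A_cS_c+B_cY_c&S_c&*&*\\ S_c&0&Q_c^{-1}&*\\ Y_c&0&0&R_c^{-1}
\end{bmatrix}\succeq0,\qquad S_c\succeq\beta^{-1}I,
\]
where $*$ stands for the blocks determined by symmetry. We can now state the \emph{Local Synthesis and Averaging} method. Terms with a zero weight are omitted from the sums.

\begin{center}
\framebox{\parbox{0.92\textwidth}{
\begin{center}\textbf{Algorithm LSA}\end{center}
\textbf{Given} $\theta\in(0,1)$ and a partition of radius $r$ and slope $\delta\le\theta/(3\Delta\beta)$:
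\begin{enumerate}
\item \textbf{Solve in parallel} the problems \eqref{local}. If one is infeasible, report failure.
\item \textbf{Average in parallel}, for $j=1,\dots,M$:
\begin{gather*}
S^j=\sum_c\varphi_c(j)^2(P_c^j)^{-1},\qquad P^j=\frac{1}{1-\theta}(S^j)^{-1},\\
F^{ij}=\sum_c\varphi_c(i)\varphi_c(j)\,F_c^{ij}(P_c^j)^{-1}(S^j)^{-1}.
\end{gather*}
\end{enumerate}
}}
\end{center}

Subsystem $j$ uses only problems with $d(i_c,j)\le r$, and each of them uses only the models in $\ball(i_c,r+1)$. Therefore LSA is a design rule of radius $2r+1$. Its output $F$ has pattern $\mathcal F$. The next theorem shows that the averaging succeeds even when the local solutions disagree on the overlaps.

\begin{theorem}\label{thup}
Let the plant satisfy \eqref{normal}.\\
(i) If all problems \eqref{local} are feasible, then the output of Algorithm LSA satisfies \eqref{lyap} and $P\preceq\frac{\beta}{1-\theta}I$.\\
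(ii) If $(P_*,F_*)$ solves \eqref{lyap} with $P_*\preceq\beta I$, then all problems \eqref{local} are feasible and $\tr P\le\frac1{1-\theta}\tr P_*$.
\end{theorem}
\begin{proof}
(i) Let $S=\mathrm{diag}(S^j)$. From $P_c^j\preceq\beta I$ and \eqref{partition} we get $S^{-1}\preceq\beta I$, which gives the bound on $P$. Fix $x$ and put $V=\|x\|^2_{S^{-1}}$. For each $c$ we introduce a local state and a local input:
\[
z_c^j=\varphi_c(j)(P_c^j)^{-1}(S^j)^{-1}x^j\quad(j\in C),\qquad v_c=F_cz_c.
\]
We extend them by zero outside $C$ and $C^+$, respectively. The definitions give:
\begin{equation}\label{split}
x^i=\sum_c\varphi_c(i)z_c^i,\qquad (Fx)^i=\sum_c\varphi_c(i)v_c^i,\qquad \sum_c\|z_c\|_{P_c}^2=V.
\end{equation}
Let $D=\sum_c\ell(z_c,v_c)$. The Cauchy--Schwarz inequality at each node gives the first bound below, and $P_c\preceq\beta I\preceq\beta Q_c$ gives the second:
\begin{equation}\label{Dbounds}
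\ell(x,Fx)\le D,\qquad V\le\beta D.
\end{equation}

Put $y_c=Az_c+Bv_c$ and $y^i=\sum_c\varphi_c(i)y_c^i$. On $C$ the vector $y_c$ equals $(A_c+B_cF_c)z_c$. Adding up the constraints of \eqref{local}, we obtain
\[
\sum_c\sum_{i\in C}\|y_c^i\|^2_{P_c^i}\le V-D.
\]
For any $q\in\rset^{n_i}$, the Cauchy--Schwarz inequality gives
\[
q^Ty^i\le\|q\|_{S^i}\Big(\sum_{c:\,i\in C}\|y_c^i\|_{P_c^i}^2\Big)^{1/2}.
\]
Taking $q=(S^i)^{-1}y^i$ and summing over $i$, we arrive at:
\begin{equation}\label{ybound}
\|y\|_{S^{-1}}^2\le V-D.
\end{equation}

It remains to estimate $e=(A+BF)x-y$. By \eqref{split}, the diagonal blocks of $A$ and $B$ cancel:
\[
e^i=\sum_{j\in\neigh\setminus\{i\}}[A^{ij}\;\;B^{ij}]\sum_c\left(\varphi_c(j)-\varphi_c(i)\right)\begin{bmatrix}z_c^j\\ v_c^j\end{bmatrix}.
\]
Let $D_j=\sum_c(\|z_c^j\|^2+\|v_c^j\|^2)$, so that $\sum_jD_j\le D$. From \eqref{normal} and \eqref{partition} we have $\|e^i\|\le\delta\sum_{j\in\neigh\setminus\{i\}}\sqrt{D_j}$. Hence $\|e\|^2\le\delta^2\Delta^2D$ and $\|e\|^2_{S^{-1}}\le\beta\delta^2\Delta^2D$. Using \eqref{Dbounds}, \eqref{ybound} and $\delta\Delta\le1$, we conclude:
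\begin{align*}
\|(A+BF)x\|_{S^{-1}}^2&\le V-D+2\sqrt{\beta D}\,\sqrt{\beta\delta^2\Delta^2D}+\beta\delta^2\Delta^2D\\
&\le V-(1-3\delta\Delta\beta)D\;\le\;V-(1-\theta)\,\ell(x,Fx).
\end{align*}
Division by $1-\theta$ gives \eqref{lyap}.

(ii) Apply \eqref{lyap} to vectors supported in $C$. On the left side, discard the successor states outside $C$ and the inputs outside $C^+$. This shows that the restriction of $(P_*,F_*)$ is feasible for \eqref{local}. By operator convexity of the matrix inverse and optimality of $P_c$, we then have:
\[
\tr S^{-1}\le\sum_c\sum_{i\in C}\varphi_c(i)^2\tr P_c^i\le\sum_c\sum_{i\in C}\varphi_c(i)^2\tr P_*^i=\tr P_*,
\]
and the claim follows. \qed
\end{proof}

\section{Lower bounds for arbitrary design rules}\label{seclow}

When no good partition exists, Lemma \ref{lemdual} provides a fast random walk. In this section we turn that walk into plants that defeat every rule of small radius.

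Fix weights $\nu$ that satisfy \eqref{dirichlet} with $\lambda=\lambda_G(r)>0$. We call a node \emph{active} if $\pi_i>0$ and an edge \emph{active} if $\nu_{ij}>0$. For an active node $i$ we put $w_{ij}=\nu_{ij}/\pi_i$, and sums over $j$ run over the active edges $ij$. Thus $\sum_jw_{ij}=1$. We first show that every ball carries an outward flow.

\begin{lemma}\label{lemflow}
For every ball $\ball$ of radius $r$ there are numbers $f_{ij}=-f_{ji}\in[-1,1]$ on the active edges such that, for every active $i\in\ball$:
\begin{equation}\label{flow}
2\sum_jw_{ij}f_{ij}\ge\lambda+\sum_jw_{ij}f_{ij}^2.
\end{equation}
\end{lemma}
\begin{proof}
Split the active nodes of $\ball$ into components connected by active edges. On each component, the matrix $(w_{ij})$ has a positive eigenvector $h$, with some eigenvalue $\alpha$, by the Perron--Frobenius theorem. If $g$ is $h$ extended by zero, the left side of \eqref{dirichlet} equals $(1-\alpha)\sum_i\pi_ig_i^2$. Hence $\alpha\le1-\lambda$.

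We join these eigenvectors into one vector $h$, equal to zero elsewhere. Then $\sum_jw_{ij}h_j\le(1-\lambda)h_i$ for all active $i\in\ball$. Set $f_{ij}=(h_i-h_j)/(h_i+h_j)$, and $f_{ij}=0$ if $h_i=h_j=0$. For active $i\in\ball$ we have $f_{ij}>-1$ and
\[
\frac{h_j}{h_i}=\frac{1-f_{ij}}{1+f_{ij}}\ge(1-f_{ij})^2.
\]
Thus $\sum_jw_{ij}(1-f_{ij})^2\le1-\lambda$, which is \eqref{flow}. \qed
\end{proof}

\subsection{Synthesis of a terminal cost}

We prove the lower bound for a task that is easier than \eqref{lyap}. Subsystem $i$ has to return only a function $\lf^i:\rset^{n_i}\to[0,\infty]$ that vanishes at the origin and is finite near it. The sum $\lf(x)=\sum_i\lf^i(x^i)$ must satisfy:
\begin{equation}\label{clf}
\forall x\ \ \exists u:\qquad \lf(Ax+Bu)+\ell(x,u)\le\lf(x).
\end{equation}
The functions need not be quadratic, convex or continuous, and the input may depend on the whole state.

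\begin{theorem}\label{thlow}
Let $r\ge1$ and $\lambda_G(r)\ge(26/\beta)^2$. Then no rule of radius $r-1$ achieves \eqref{clf} for all plants on $G$ that are $\beta$-admissible with decentralized feedback. This holds already for plants with $n_i\le2\Delta+1$, $m_i\le\Delta$, $Q^i=I$ and $R^i=I$.
\end{theorem}
\begin{proof}
\emph{Step 1: a routing network.} An inactive node has a scalar state and a scalar input, with zero dynamics, and plays no further role. An active node $i$ has a scalar state $\xi_i$ and one input for each active edge $ij$. For each ordered active edge $(i,j)$ there are two more scalar states: $a_{ij}$, which belongs to subsystem $j$, and $b_{ij}$, which belongs to subsystem $i$. With the unit vector $q_i=(\sqrt{w_{ij}})_j$, the dynamics are:
\begin{equation}\label{routing}
(a_{ij}^+)_j=q_i\xi_i+(I-q_iq_i^T)u^i,\qquad b_{ij}^+=a_{ij},\qquad \xi_i^+=\sum_j\sqrt{w_{ij}}\,b_{ji}.
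\end{equation}
Thus node $i$ decides how its content is divided among its neighbors. The block $[A^{ij}\;B^{ij}]$ has at most three nonzero rows, those of $a_{ji}^+$, $b_{ij}^+$ and $\xi_i^+$. These rows have disjoint supports and norms at most $1$, so \eqref{normal} holds.

For an active node $o$, let $\Sigma_o$ be the plant obtained from \eqref{routing} by setting $\xi_i^+=0$ for all $i\notin\ball(o,r)$. This does not change the model of any subsystem in $\ball(o,r)$.

\emph{Step 2: each $\Sigma_o$ is $\beta$-admissible.} Take $f$ from Lemma \ref{lemflow} for $\ball(o,r)$ and define:
\[
\sigma_{ij}=\frac{\sqrt\lambda+\max(f_{ij},0)}{24},\qquad
\mu_i=\sum_jw_{ij}\sigma_{ij},\qquad s_i=\sum_jw_{ij}\sigma_{ij}^2.
\]
Note that $\sqrt\lambda/24\le\sigma_{ij}\le1/12$. We take $P$ diagonal, with entry $1$ at inactive nodes and
\[
P(a_{ij})=\frac1{\sigma_{ij}},\qquad P(b_{ij})=\frac1{\sigma_{ij}}-1,\qquad P(\xi_i)=\frac{\mu_i+s_i}{\mu_i^2}.
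\]
Since $s_i\le\mu_i/12$, all entries are at most $26/\sqrt\lambda\le\beta$.

We use the decentralized law $u^i=\left(\sqrt{w_{ij}}(\sigma_{ij}/\mu_i-1)\right)_j\xi_i$. This vector is orthogonal to $q_i$, so $a_{ij}^+=\sqrt{w_{ij}}\sigma_{ij}\xi_i/\mu_i$ and $\xi_i^2+\|u^i\|^2=s_i\xi_i^2/\mu_i^2$. It follows that
\begin{align*}
\sum_jP(a_{ij})(a_{ij}^+)^2+\xi_i^2+\|u^i\|^2&=P(\xi_i)\xi_i^2,\\
P(b_{ij})(b_{ij}^+)^2+a_{ij}^2&=P(a_{ij})a_{ij}^2.
\end{align*}
To obtain \eqref{lyap} by summation, it remains to prove for each active $i$ that
\begin{equation}\label{merge}
P(\xi_i)(\xi_i^+)^2\le\sum_j\left(P(b_{ji})-1\right)b_{ji}^2=\sum_j\frac{1-2\sigma_{ji}}{\sigma_{ji}}\,b_{ji}^2.
\end{equation}
For $i\notin\ball(o,r)$ the left side is zero. For $i\in\ball(o,r)$ we use $\sigma_{ij}-\sigma_{ji}=f_{ij}/24$ and
\[
\sigma_{ij}^2+4\sigma_{ji}^2\le\frac{4\left(\lambda+(\sqrt\lambda+|f_{ij}|)^2\right)}{24^2}\le\frac{\lambda+f_{ij}^2}{48}.
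\]
Together with \eqref{flow}, these give $\sum_jw_{ij}(\sigma_{ij}-\sigma_{ji})\ge\sum_jw_{ij}(\sigma_{ij}^2+4\sigma_{ji}^2)$. Therefore:
\[
\sum_j\frac{w_{ij}\sigma_{ji}}{1-2\sigma_{ji}}\le\sum_jw_{ij}(\sigma_{ji}+4\sigma_{ji}^2)\le\mu_i-s_i\le\frac{1}{P(\xi_i)}.
\]
Inequality \eqref{merge} now follows from the Cauchy--Schwarz inequality.

\emph{Step 3: a consequence of \eqref{clf}.} Suppose that $\lf$ satisfies \eqref{clf}, and let $\lf^*(p)=\sup_x(p^Tx-\lf(x))$. Since $\lf(x)\ge\|x\|^2$, this conjugate is finite. It is also separable, $\lf^*(p)=\sum_i(\lf^i)^*(p^i)$, with nonnegative terms and $(\lf^i)^*(0)=0$. We claim that
\begin{equation}\label{conj}
B^Tp=0\ \text{ and }\ \lf^*(A^Tp)>0\quad\Longrightarrow\quad\lf^*(A^Tp)<\lf^*(p).
\end{equation}
Indeed, take $x$ with $\lf(x)<\infty$ and the successor $x^+$ given by \eqref{clf}. Then
\[
\lf^*(p)\ge p^Tx^+-\lf(x^+)\ge(A^Tp)^Tx-\lf(x)+\|x\|^2.
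\]
Along a maximizing sequence for $\lf^*(A^Tp)$ we eventually have $(A^Tp)^Tx\ge\lf^*(A^Tp)/2$. So $\|x\|$ stays bounded away from zero, which proves \eqref{conj}.

\emph{Step 4: the contradiction.} Suppose that a rule of radius $r-1$ achieves \eqref{clf} on all the plants $\Sigma_o$. For active $j$, let $\lf^j$ be the output of subsystem $j$ on $\Sigma_j$. If $i$ is active and $j\in\neigh$, then $\ball(j,r-1)\subseteq\ball(i,r)$. Hence subsystem $j$ returns the same function on $\Sigma_i$.

Write $[\xi_i]$, $[a_{ij}]$ and $[b_{ij}]$ for the coordinate vectors of the corresponding states. For $t>0$ define the finite numbers
\begin{gather*}
X_i=(\lf^i)^*\left(t\sqrt{\pi_i}\,[\xi_i]\right),\\
Y_{ij}=(\lf^j)^*\left(t\sqrt{\nu_{ij}}\,[a_{ij}]\right),\qquad
Z_{ij}=(\lf^i)^*\left(t\sqrt{\nu_{ij}}\,[b_{ij}]\right).
\end{gather*}
Each $\lf^j$ is finite near the origin, so we can fix $t$ large enough that all these numbers are positive. In the plant $\Sigma_i$ we have, for every input:
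\[
\sum_j\sqrt{\nu_{ij}}\,a_{ij}^+=\sqrt{\pi_i}\,\xi_i,\qquad b_{ij}^+=a_{ij},\qquad
\sqrt{\pi_i}\,\xi_i^+=\sum_j\sqrt{\nu_{ij}}\,b_{ji}.
\]
Each identity has the form $p^Tx^+=(A^Tp)^Tx$ with $B^Tp=0$. It involves only subsystems in $\neigh$, and the states within one sum belong to different subsystems. Applying \eqref{conj} to suitable multiples of these vectors $p$, we get:
\[
X_i<\sum_jY_{ij},\qquad Y_{ij}<Z_{ij},\qquad\sum_jZ_{ji}<X_i.
\]
Summation over all active $i$ gives $\sum_iX_i<\sum_{i,j}Z_{ij}<\sum_iX_i$, which is impossible. \qed
\end{proof}

The proof uses at most $M$ plants. By fixing the random choices, it therefore also excludes randomized rules that fail with probability less than $1/M$ on each plant. We can now prove the main result.

\begin{theorem}\label{thmain}
For every connected graph $G$ with at least two nodes and maximum degree $\Delta$, every feedback pattern and every $\beta\ge1$, the optimal radius for $\beta$-admissible plants satisfies:
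\[
\rho_G(\beta/26)-1\le r_G^*(\beta)\le2\rho_G(5\Delta\beta)+1.
\]
\end{theorem}
\begin{proof}
For $r=\rho_G(5\Delta\beta)$, Lemma \ref{lemdual} gives a partition of radius $r$ and slope $\sqrt2/(5\Delta\beta)$. Theorem \ref{thup} with $\theta=3\sqrt2/5<1$ yields the upper bound. Next, let $r=\rho_G(\beta/26)-1$. If $r\le0$ the lower bound is trivial. Otherwise $\lambda_G(r)\ge(26/\beta)^2$, and Theorem \ref{thlow} applies, because \eqref{lyap} implies \eqref{clf} and every pattern allows decentralized feedback. \qed
\end{proof}

\subsection{Synthesis of stabilizing gains without a terminal cost}

One may suspect that only the certificate is hard to find locally. The next result shows that static decentralized gains can be hard to find as well, even when nothing is required beyond Schur stability. Its dependence on $\beta$ is weaker than in Theorem \ref{thlow}, and we do not claim that this dependence is optimal.

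\begin{theorem}\label{thgain}
Let $H$ be a connected bipartite graph, and let $G$ be obtained by inserting one new node in every edge of $H$. Let $r\ge1$, $\lambda=\lambda_H(r)>0$ and $\beta\ge2048/\lambda^2$. Then no rule of radius $2r-1$ returns a decentralized $F$ with $A+BF$ Schur stable for all plants on $G$ that are $\beta$-admissible with decentralized feedback. This holds already for scalar subsystems, symmetric $A$ and diagonal $B$.
\end{theorem}
\begin{proof}
We use optimal weights $\nu$ on $H$. Let $\epsilon_i=\pm1$ indicate the side of node $i$ in $H$, and let $\gamma=\sqrt{\lambda/32}$. Denote by $x_{ij}=x_{ji}$ and $u_{ij}=u_{ji}$ the state and the input of the node inserted in the edge $ij$. We take identity stage cost matrices and, for active nodes and edges:
\begin{align*}
x_i^+&=\epsilon_i(1-\gamma^2)x_i+\gamma\sum_j\sqrt{w_{ij}}\,x_{ij},\\
x_{ij}^+&=\gamma\sqrt{w_{ij}}\,x_i+\gamma\sqrt{w_{ji}}\,x_j+u_{ij}.
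\end{align*}
All other subsystems have zero dynamics.

For an active node $o$, let $\ball$ be the ball of radius $r$ around $o$ in $H$. We obtain the plant $\Sigma_o$ by setting to zero the rows and columns of $A$ that belong to nodes of $H$ outside $\ball$. Models within distance $2r$ of $o$ in $G$ are unchanged. Condition \eqref{normal} holds, and $A_F=A+BF$ is symmetric for all decentralized gains $u_{ij}=k_{ij}x_{ij}$.

We first show that $\Sigma_o$ is $\beta$-admissible. Take $f$ from Lemma \ref{lemflow} and set $k_{ij}=-\epsilon_if_{ij}/4$, which is symmetric in $i$ and $j$. All other gains are zero. We claim that for $\epsilon=\pm1$:
\begin{equation}\label{form}
x^T(I-\epsilon A_F)x-\gamma^4\|x\|^2\ge0\qquad\forall x.
\end{equation}
States whose row in $A_F$ is zero contribute nonnegative terms. For an active $i\in\ball$ with $\epsilon_i=-\epsilon$, the terms that contain $x_i$ satisfy
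\[
(2-\gamma^2-\gamma^4)x_i^2-2\epsilon\gamma x_i\sum_j\sqrt{w_{ij}}\,x_{ij}\ge-\gamma^2\sum_jx_{ij}^2.
\]
Every edge has one endpoint on each side. Name the endpoints so that $\epsilon_i=\epsilon$. After the last estimate, the coefficient of $x_{ij}^2$ is at least
\[
1+f_{ij}/4-2\gamma^2\ge(1+f_{ij}/4)(1-\lambda/12)>0.
\]
What remains of \eqref{form} consists of nonnegative squares and of forms on disjoint stars. These stars are centered at the active $i\in\ball$ with $\epsilon_i=\epsilon$, where $x_i^2$ has coefficient $\gamma^2(1-\gamma^2)$. By a Schur complement, such a form is nonnegative if
\[
\sum_j\frac{w_{ij}}{1+f_{ij}/4}\le\Big(1-\frac\lambda{12}\Big)\Big(1-\frac\lambda{32}\Big).
\]
For $|f|\le1$ we have $(1+f/4)^{-1}\le1-f/4+f^2/8$. So by \eqref{flow} the left side is at most $1-\lambda/8$, while the right side is at least $1-11\lambda/96$. This proves \eqref{form}, i.e. $\|A_F\|\le1-\gamma^4$. Since $\ell(x,Fx)\le2\|x\|^2$, the matrix $P=2\gamma^{-4}I\preceq\beta I$ solves \eqref{lyap}.

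Now suppose that a rule of radius $2r-1$ stabilizes every $\Sigma_o$. The node inserted in an active edge $ij$ sees the same models in $\Sigma_i$ and in $\Sigma_j$, so it returns the same gain $k_{ij}$ on both. In $\Sigma_i$, stability and symmetry give $I-\epsilon_iA_F\succ0$. Restricting this matrix to the star of $i$, we obtain:
\[
1-\epsilon_ik_{ij}>0,\qquad\sum_j\frac{w_{ij}}{1-\epsilon_ik_{ij}}<1.
\]
The first inequality, used at both endpoints, gives $|k_{ij}|<1$. We multiply the second by $\pi_i$ and sum over the active nodes:
\[
\sum_{ij}\frac{2\nu_{ij}}{1-k_{ij}^2}<\sum_i\pi_i=\sum_{ij}2\nu_{ij},
\]
where $ij$ runs over the active edges. This is a contradiction. \qed
\end{proof}

\section{Application of Algorithm LSA to distributed MPC}\label{secmpc}

\subsection{Stability of the MPC scheme}

Consider the MPC problem of \cite{NecCli} for a $\beta$-admissible plant. It has horizon $N\ge1$, input constraints $u^i\in U^i$ and no terminal constraint. As terminal cost we take $\|x\|_P^2$ from Algorithm LSA. Assume that each $U^i$ is compact and convex and contains the ball of radius $\bar u>0$ around the origin. Put
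\[
\Omega=\{x:\|x\|_P^2\le\bar u^2\},\qquad \ell_0=(1-\theta)\bar u^2/\beta.
\]
By \eqref{lyap}, the set $\Omega$ is invariant under $A+BF$, and $\|Fx\|\le\bar u$ on $\Omega$. By Theorem \ref{thup}, we have $\ell(x,u)>\ell_0$ outside $\Omega$.

The standard argument of \cite{Lim} now applies to the optimal value $V_N^*$. If $V_N^*(x)\le N\ell_0+\bar u^2$, then the optimal trajectory meets $\Omega$. Replacing its tail by the feedback $F$ does not increase the cost, so by uniqueness of the optimum it ends in $\Omega$. Shifting the input sequence then gives $V_N^*(x^+)\le V_N^*(x)-\|x\|^2$. Since also $\|x\|^2\le V_N^*(x)$ everywhere and $V_N^*(x)\le\|x\|_P^2$ on $\Omega$, the optimal MPC law is asymptotically stabilizing on $\{x:V_N^*(x)\le N\ell_0+\bar u^2\}$. None of these constants depends on $M$.

\subsection{Distributed implementation}

Node $i_c$ collects the models in $\ball(i_c,r+1)$, solves \eqref{local} and sends the solution to $\ball(i_c,r)$. If the model of one subsystem changes, only subsystems within distance $2r+1$ of it are redesigned. By Theorem \ref{thup}, the change is rejected only if the new plant is not $\beta$-admissible. The design depends on the current plant alone, so it does not degrade under repeated changes.

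The partition of Lemma \ref{lemdual} depends on the whole graph. We now give an explicit partition that does not. We will use the elementary inequality, valid for nonzero vectors:
\begin{equation}\label{unit}
\left\|\frac{\psi}{\|\psi\|}-\frac{\psi'}{\|\psi'\|}\right\|\le\frac{2\|\psi-\psi'\|}{\|\psi\|}.
\end{equation}

\begin{lemma}\label{lemgrowth}
Suppose that all balls of radius $r$ have at most $v$ nodes and that
\[
r\ge\frac{24\Delta\beta}{\theta}\ln(1+\sqrt v).
\]
Then there is a partition of radius $r$ and slope $\theta/(3\Delta\beta)$ with which each subsystem computes its output in Algorithm LSA from $r$, $v$, $\beta$, $\theta$ and the graph and models within distance $3r$.
\end{lemma}
\begin{proof}
Let $a=\ln(1+\sqrt v)/r\le1$. For each node $c$ put
\[
\psi_c(i)=e^{a\max(r-d(c,i),\,0)}-1,
\]
and let $\psi(i)=(\psi_c(i))_c$. Then $\|\psi(i)\|\ge\psi_i(i)=\sqrt v$. For an edge $ij$ we have $|\psi_c(i)-\psi_c(j)|\le(e^a-1)(\psi_c(i)+1)$, and the left side vanishes unless $c\in\ball(i,r)$. Hence
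\[
\|\psi(i)-\psi(j)\|\le2a\left(\|\psi(i)\|+\sqrt v\right)\le4a\|\psi(i)\|.
\]
By \eqref{unit}, the functions $\varphi_c(i)=\psi_c(i)/\|\psi(i)\|$ form a partition of slope $8a\le\theta/(3\Delta\beta)$. The function $\varphi_c$ depends only on the graph within distance $2r$ of $c$, which gives the last claim. \qed
\end{proof}

If ball sizes grow subexponentially with $r$, uniformly over a family of graphs, then Lemma \ref{lemgrowth} gives a radius independent of $M$. Within such a family, subsystems and links can also be added or removed with only a local redesign.

\subsection{The optimal radius for classes of networks}

To estimate $\lambda_G$ from below we use Cheeger's inequality \cite{Dod}. Suppose that, for every subset $U$ of a ball of radius $r$, the edges leaving $U$ have total weight at least $\chi\sum_{i\in U}\pi_i$. Then
\begin{equation}\label{cheeger}
\lambda_G(r)\ge\chi^2/2.
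\end{equation}
Indeed, integration over the level sets of $g^2$ gives $\chi\sum_i\pi_ig_i^2\le\sum_{ij\in E}\nu_{ij}|g_i^2-g_j^2|$, and the Cauchy--Schwarz inequality yields \eqref{dirichlet}.

A family of graphs of uniformly bounded degree has \emph{property A} \cite{Yu,Tu} if for each $\delta>0$ there is an $r$ with the following property. Every graph in the family has unit vectors $\varphi(i)\in\rset^M$, supported in $\ball(i,r)$, such that $\|\varphi(i)-\varphi(j)\|\le\delta$ on all edges.

\begin{corollary}\label{cor}
(i) A family of connected graphs of uniformly bounded degree satisfies $\sup_Gr_G^*(\beta)<\infty$ for every $\beta$ if and only if it has property A.\\
(ii) Every graph satisfies $r_G^*(\beta)\ge\frac12\min(\diam G,\beta/74)-2$. Planar graphs, and more generally graphs that exclude a fixed minor, satisfy $r_G^*(\beta)=\mathcal O(\Delta\beta)$, with a constant that depends only on the minor.\\
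(iii) Every graph satisfies $r_G^*(\beta)=\mathcal O(\Delta\beta\log M)$. For fixed $\Delta\ge3$ and $148\le\beta\le\sqrt M$, the maximum of $r_G^*(\beta)$ over graphs with at most $M$ nodes and degree at most $\Delta$ is $\Theta(\beta\log M)$.\\
(iv) For fixed $\Delta\ge3$, fixed $\beta\ge2^{25}$ and decentralized feedback, this worst-case radius is still $\Theta(\log M)$ if the rule only has to make $A+BF$ Schur stable.
\end{corollary}
\begin{proof}
(i) The coordinates of the vectors $\varphi(i)$ form a partition. Conversely, given a partition, replace all functions with the same center $i_c$ by the square root of the sum of their squares. By the triangle inequality this does not increase the slope, and it produces vectors as in property A. So by Lemma \ref{lemdual}, property A means that $\sup_G\rho_G(\tau)<\infty$ for every $\tau$. Now apply Theorem \ref{thmain}.

(ii) Let $r$ be the largest integer with $2r+1\le\min(\diam G,\beta/74)$. We may assume $r\ge1$. Put unit weights on a shortest path of length $\diam G$ and zero weights elsewhere. A ball of radius $r$ contains at most $2r+1$ nodes of the path, and hence not all of them. Thus \eqref{cheeger} holds with $\chi=1/(4r+2)$. This gives $\lambda_G(r)\ge(26/\beta)^2$, and Theorem \ref{thlow} yields the lower bound.

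For the upper bound we use the decomposition theorem of Klein, Plotkin and Rao \cite{KPR,Rao}. It provides a constant $K$, depending only on the excluded minor, and for every $r$ a random division of the nodes into clusters of diameter at most $r$ in the metric of $G$. Each ball $\ball(i,r/K)$ lies in a single cluster with probability at least $1/2$.

Let $c$ run over the pairs formed by a division, of probability $p$, and one of its clusters $U$. Let $\psi_c(i)$ be $\sqrt p$ times the minimum of $r/K$ and the distance from $i$ to the complement of $U$. Then $\|\psi(i)\|^2\ge r^2/(2K^2)$, and $\|\psi(i)-\psi(j)\|^2\le2$ on edges. By \eqref{unit}, normalization gives a partition of radius $r$ and slope $4K/r$. Theorem \ref{thup} applies with $\theta=1/2$ and $r=\lceil24K\Delta\beta\rceil$.

(iii) The upper bound is Lemma \ref{lemgrowth} with $v=M$ and $\theta=1/2$. For the lower bound, recall that for every $L\ge3$ there is a connected cubic graph with girth at least $L$ and at most $2^{L+1}$ nodes \cite{ErdSac}. Replace each of its edges by a path of length $k$. The resulting graph $G_{L,k}$ has at most $3k2^L$ nodes. For $L\ge6$ and $r=\lfloor Lk/2\rfloor-2$, its balls of radius $r+1$ induce trees.

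Take unit weights, and let $U$ be a connected subset of a ball of radius $r$, containing $b$ nodes of degree $3$. Exactly $b+2$ edges leave $U$. The nodes of degree $2$ in $U$ form at most $2b+1$ paths, each with at most $k-1$ nodes. Hence
\[
\sum_{i\in U}\pi_i\le3b+2(k-1)(2b+1)\le4k(b+2).
\]
Adding over connected components, we can take $\chi=1/(4k)$ in \eqref{cheeger}, so that
\begin{equation}\label{girth}
\lambda_{G_{L,k}}(r)\ge\frac1{32k^2}.
\end{equation}
Choose $k=\lfloor\beta/148\rfloor$ and $L=\lfloor\log_2(M/(3k))\rfloor\ge\frac12\log_2M$. Then Theorem \ref{thlow} gives $r^*_{G_{L,k}}(\beta)\ge r=\Omega(\beta\log M)$.

(iv) The graph $H=G_{L,2}$ is bipartite, and $\lambda_H(L-2)\ge2^{-7}$ by \eqref{girth}. By Theorem \ref{thgain}, a radius of at least $2L-4$ is needed on $G_{L,4}$, which has at most $12\cdot2^L$ nodes. The upper bound follows from (iii), since \eqref{lyap} implies stability. \qed
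\end{proof}

Knowledge of the graph cannot be dropped from the planar bound in (ii). Suppose that a rule sees the graph only inside its own ball, with node labels from $\{1,\dots,M\}$. In the example used for (iii), delete from $\Sigma_o$ all subsystems outside $\ball(o,r+1)$. What remains is a plant on a tree, and it is $\beta$-admissible by restriction of $P$ and $F$. Step 4 of the proof of Theorem \ref{thlow} is unaffected. Hence, in the range of (iii), such rules need radius $\Omega(\beta\log M)$ even on trees of degree $3$, which matches Lemma \ref{lemgrowth}.

\section{Conclusions}

In this paper we have characterized the model information needed to synthesize a separable terminal cost, for normalized linear plants on a known graph of bounded degree that admit such a cost with matrix at most $\beta I$. Up to constant factors in the radius and in $\beta$, the answer is a spectral quantity of the graph, and one round of local SDPs followed by averaging attains it. The radius is independent of the network size for every $\beta$ exactly on families with property A, which include planar networks. In the worst case it grows logarithmically with the number of subsystems, and for large $\beta$ this is so even for stabilizing static decentralized gains. Our bounds count communication rounds. They do not limit the size of the messages or of the local programs, which can be large when balls grow quickly. The optimal dependence on $\beta$ when only stabilizing gains are required remains open.

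\end{document}
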